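# Neural Modules Specialize Without Segregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular architectures aim to generalize systematically by letting each module specialize to one structure in a task. Jarvis, Klein, Rosman and Saxe (2023) studied linear modules on datasets with compositional and non-compositional features. They concluded that systematicity requires the architecture to segregate the two kinds of feature perfectly, and asked whether a bias that is not tailored to the task could suffice. We show that segregation is unnecessary when the initial weights are random and vanishingly small. First, we give a necessary and sufficient condition for systematicity that covers their three architectures, arbitrary training sets, and competition between overlapping, possibly nonlinear modules. Second, we prove that dividing the inputs at random between two modules with a shared readout makes the compositional outputs exactly systematic on large datasets. Finally, for randomly wired networks we find the sharp thresholds for systematicity in connection density and sample size.

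## 1 Introduction

A person who has learned to find a red square and a blue circle can usually find a red circle at the first attempt. A neural network may instead recognize each training object by an incidental detail and memorize its label. Modular architectures are meant to favour the first strategy, but they help only if their modules specialize.

Jarvis et al. (2023) made this problem precise. Each example in their datasets has compositional features, and also non-compositional *identity* features that are active for that example alone. Their main result compares three linear networks. A dense network is never systematic, and neither is one that separates only the two kinds of output. A network that separates both inputs and outputs is systematic. They infer that any unwanted information reaching a module prevents it from specializing. They leave open whether a task-independent bias, sparsity in particular, can replace a hand-made partition.

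We show that the inference does not extend beyond the architectures they tested, and we answer the question positively on their datasets. In particular:

- We replace the comparison of three networks by an exact criterion. What matters is the span of the examples that a module cannot identify. A module may read the identity features of all but two examples and still learn a given compositional output systematically (Section 5).
- We prove that modules with a shared readout specialize even when each reads most of the identity features and together they read all of them. A blind split of the inputs into two groups is enough (Section 6).
- We determine when random wiring is systematic. Deleting an exponentially small fraction of the connections can suffice, and sparse wiring needs far fewer examples than the perfectly partitioned network (Section 7).

## 2 Background

Later work has studied the effect of iterated learning (Jarvis et al., 2024) and initialization (Jarvis et al., 2025) on systematicity and specialization. Lippl and Stachenfeld (2025) describe a related memorization leak in kernel models. Do et al. (2026) find that compositionality depends on the pattern of connectivity, and support this with experiments and volume arguments. To our knowledge, no earlier work proves exact systematicity on these datasets for modules that mix the two kinds of feature.

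The closest positive results concern implicit sparsity. Diagonal linear networks have an $\ell_1$ bias (Woodworth et al., 2020; Pesme and Flammarion, 2023; Zhao et al., 2026). Each of their modules reads one input and is therefore already segregated. Li et al. (2023) treat disjoint groups of inputs with a scalar output, assuming that each group is nearly orthonormal. Our modules may overlap or share several outputs, and their input matrices are singular or exponentially ill-conditioned.

We borrow several ideas. The race between pathways appears in Saxe et al. (2022), Shi et al. (2022) and Zhang et al. (2024). Escape from the origin along a leading eigenvector is used by Li et al. (2021). We also use the conserved imbalance between layers (Du et al., 2018), sum and difference coordinates (Ye and Du, 2021), and a split of the weights into signal and remainder (Stöger and Soltanolkotabi, 2021).

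## 3 A Space of Datasets and Architectures

We use the datasets of Jarvis et al. (2023), writing $n=n_x$, $d=n_y$ and $N=2^n$. An example is a pattern $\omega\in\{\pm1\}^n$. Its input consists of $\omega$ and $k_x$ copies of the scaled one-hot vector $re_\omega\in\mathbb R^N$. Its output consists of $\omega_1,\dots,\omega_d$ and $k_y$ copies of $re_\omega$. Here $k_x,k_y,r$ are positive integers.

The training set $S$ has $m$ examples, which form the rows of $X$ and $Y$. The *full dataset* has $m=N$. We omit identity outputs of examples outside $S$. For a set $I$ of inputs, $X_I$ is $X$ with all other columns set to zero.

A network computes
$$f(x)=\sum_\mu g_\mu B_\mu\,\phi(A_\mu^Tx).$$
Module $\mu$ *reads* a set $I_\mu$ of inputs and *feeds* a set of outputs. All other rows of $A_\mu$ and $B_\mu$ are fixed at zero. Columns correspond to hidden units, and $g_\mu>0$ is a fixed gain. The activation $\phi$ is odd and real analytic, with $\phi'(0)=1$ and $\phi'$ bounded between two positive constants. Examples are the linear activation and $(z+\tanh z)/2$.

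### 3.1 Systematicity as a spanning condition

**Definition 3.1.** An output is *systematic* if it fits the training data and depends only on inputs that are copies of its target. These are input $j$ for compositional output $j$, and the identity features of $\psi$ for an identity output of example $\psi$.

A systematic compositional output of our networks is correct on all $2^n$ examples, since it is an odd function. For minimum-norm linear maps on the full dataset, all outputs are systematic exactly when the two cross-block norms of Jarvis et al. vanish.

Let $J$ be the set of compositional inputs in $I$, and let $\omega_J$ be $\omega$ with its other coordinates set to zero. A training example is *anonymous* to $I$ if $I$ contains none of its identity features. Write $\mathcal A(I)$ for the set of these examples, and put
$$\mathcal V(I)=\operatorname{span}\{\omega_J:\omega\in\mathcal A(I)\}.$$

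**Definition 3.2.** The set $I$ is *admissible* for compositional output $j$ if $e_j\in\mathcal V(I)$. It is admissible for an identity output of $\psi$ if $\psi\notin\mathcal A(I)$ and $\psi_J\in\mathcal V(I)$.

**Lemma 3.3.** *Let $y$ be a column of $Y$. The linear map with weights $X_I^+y$ is systematic if and only if $I$ is admissible.*

*Proof.* The map is systematic exactly when some systematic interpolant lies in the row space of $X_I$. A vector $X_I^T\nu$ has compositional part $\sum_\omega\nu_\omega\omega_J$. It has entry $r\nu_\omega$ at each identity feature of $\omega$ in $I$.

This vector equals $e_j$ exactly when $\nu$ is supported on $\mathcal A(I)$ and $\sum\nu_\omega\omega_J=e_j$. It is nonzero and supported on the identity features of $\psi$ exactly when $\psi\notin\mathcal A(I)$, $\nu_\psi\ne0$, $\nu$ is supported on $\mathcal A(I)\cup\{\psi\}$, and $\sum\nu_\omega\omega_J=0$. In the latter case a multiple of it fits $re_\psi$. ∎

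## 4 Learning Dynamics from Small Random Weights

We train by gradient flow on $L=\frac12\|Y-f(X)\|_F^2$ from $\theta_\alpha(0)=\alpha\theta_0$, where $\alpha$ tends to zero along any fixed sequence. Our statements hold for almost every $\theta_0$, and hence almost surely for Gaussian weights. An output is *learned systematically* if its training converges for all small $\alpha$ and every limit point of the learned functions is systematic.

For general wiring the covariance matrices do not share singular vectors, so the closed-form dynamics used by Jarvis et al. are unavailable. We use two published facts instead.

1. Near any point $\theta^*$, an analytic function satisfies $\|\nabla L\|\ge c|L-L(\theta^*)|^{1-\beta}$ for some $c>0$ and $\beta\in(0,1)$. Its bounded gradient trajectories converge to critical points (Łojasiewicz, 1984).
2. The initial points from which gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set (see Bah et al., 2022).

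Groups of modules that share no outputs evolve independently, so we may treat one group at a time.

**Lemma 4.1.** *Suppose that $\theta_\alpha(t_\alpha)\to\theta^0$ and that the flow from $\theta^0$ converges to a zero $\theta^\infty$ of $L$. Then $\theta_\alpha(t)$ converges to a zero of $L$ for all small $\alpha$, and these limits tend to $\theta^\infty$.*

*Proof.* By the first fact, a trajectory that starts near $\theta^\infty$ with loss $L_0$ has length at most $CL_0^\beta$ while it stays near $\theta^\infty$. If it starts close enough, it therefore stays close and converges to a zero. Continuous dependence on finite time intervals brings $\theta_\alpha$ arbitrarily close to $\theta^\infty$. ∎

## 5 When a Module Becomes Systematic

For an output with target $y$, define the *speed* of a module that feeds it as $s_\mu=g_\mu\|X_{I_\mu}^Ty\|$. A unique fastest module is called the *leader*.

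**Observation 5.1.** *Take any dataset in the space, any training set, and an output with target $y$. Suppose that one of the following holds.*

*(a) The output is fed by a linear module with input set $I$ that shares no outputs with other modules. The module's targets lie in the column space of $X_I$, and its width is at least their rank.*

*(b) The modules that feed this output feed no other, and have arbitrary input sets. There is a leader, with input set $I$, and $y$ lies in the column space of $X_I$. Either $\phi$ is linear or the leader has width one.*

*Then training converges to zero error for all small $\alpha$. Put $w=X_I^+y$. In the linear case the learned function tends to $w^Tx$. In general its limit points have the form $b\,\phi(\tau w^Tx)$ with $b\tau\ne0$. The output is learned systematically if and only if $I$ is admissible.*

*Proof Sketch:* A module's input weights move only within the row space of its inputs. The leader fits the target while its competitors are still negligible. Lemma 4.1 keeps them negligible, and Lemma 3.3 gives the criterion. The proof is in Appendix A.

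The minimum-norm limit in case (a) is a familiar property of linear networks. Together with the criterion, it gives the three outcomes found by Jarvis et al. at convergence. Dense and output-partitioned networks have no anonymous examples, so none of their outputs is systematic. Both modules of the fully partitioned network are admissible on the full dataset.

Perfect segregation is, however, neither necessary nor sufficient. A module that reads input $j$ is admissible for output $j$ as soon as two examples that differ only in bit $j$ are anonymous. Conversely, on the full dataset this output has
$$\|X_I^Ty\|^2=N^2\,\mathbf 1[j\in I]+r^2\,|I\setminus J|.$$
With equal gains, a perfectly segregated module therefore loses to a dense module placed beside it, and the output is not systematic.

## 6 Modularity Without Segregation

We now let several modules share several outputs. Each module may have to learn several modes, and it can interfere with the others throughout training.

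**Observation 6.1.** *For all $d,k_x,k_y$ and $\kappa>0$ there is $\epsilon_0>0$ such that the following holds whenever $r/\sqrt N\le\epsilon_0$. Train a linear network with unit gains on the full dataset. Let all modules feed the same outputs: the compositional outputs and $k'$ whole identity blocks, where $0\le k'\le k_y$. Put $T_\mu=I_\mu\cap\{1,\dots,d\}$ and assume:*

1. *each compositional input is read by exactly one module;*
2. *module $\mu$ has width at least $|T_\mu|$;*
3. *$\sum_{\omega\in\mathcal A(I_\mu)}\omega\omega^T\succeq\kappa N\,\mathrm{Id}$ whenever $T_\mu\ne\emptyset$.*

*At time $2N^{-1}\log(1/\alpha)$, the map of module $\mu$ from the inputs to the compositional outputs tends to $\sum_{j\in T_\mu}e_je_j^T$ as $\alpha\to0$. If $k'=0$, training converges and the same limit holds at infinite time.*

*Proof Sketch:* Up to a change of hidden basis, exactly $d$ hidden units become large. Their activities must span the compositional targets. The anonymous examples then force each unit separately to discard its identity inputs. The main work is to control the identity weights during the arbitrarily long plateaus between modes. The proof is in Appendix B.

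**Corollary 6.2.** *Fix $d,k_x,k_y,r$ and a number of modules that is at least two. Give each module width at least $d$, and assign each input to one module uniformly and independently. With probability tending to one as $n\to\infty$, Observation 6.1 applies.*

*Proof.* Examples are anonymous to a given module independently, with a common probability $\pi\ge2^{-k_x}$. By Hoeffding's inequality, with probability tending to one every entry of $N^{-1}\sum_{\mathcal A(I_\mu)}\omega\omega^T-\pi\,\mathrm{Id}$ has magnitude at most $N^{-1/3}$. Condition 3 follows with $\kappa=2^{-k_x-1}$. ∎

With a single module, $k'=k_y$ is the dense network of Jarvis et al., and $k'=0$ is the compositional branch of their output-partitioned network. In both, the compositional outputs rely on identity inputs at every stage of learning. One random cut removes this reliance, at a suitable stopping time in the first network and permanently in the second.

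## 7 Random Sparse Wiring

We next consider an architecture that uses no information about inputs or outputs and is trained to convergence. Give every output its own $h$ modules of width one. Each module reads each input independently with probability $p$. To break ties, draw the gains independently and uniformly from $[1,1+\zeta]$, for any $0<\zeta\le n^{-2}$. Any activation from Section 3 is allowed.

Let $S$ be a uniformly random set of $m$ examples. Fix $k_x,k_y,r$, let $n\to\infty$, and let the other parameters depend on $n$, subject to
$$2n/p\le h\le e^{o(pn)}.$$
With high probability, every output then has a path from every input. Systematicity is governed by
$$\lambda=\frac{m(1-p)^{k_x}}{pn}.$$

**Observation 7.1.** *If $\liminf\lambda>1$, then with probability tending to one every compositional output is learned systematically. If $\limsup\lambda<1$, then with probability tending to one none is.*

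**Observation 7.2.** *Suppose also that $m=N$ and $1-p\le n^{-2}$. Let $c_*=2.678\ldots$ be the root greater than one of $c-1-\ln c=\ln2$. If $\liminf\lambda>c_*$, then with probability tending to one all outputs of both kinds are learned systematically. If $\limsup\lambda<c_*$, this probability tends to zero.*

*Proof Sketch:* A module reads about $pn$ compositional inputs and leaves about $m(1-p)^{k_x}$ examples anonymous. Their span becomes full when the second number passes the first. The constant $c_*$ arises from requiring success for $2^n$ identity outputs at once. The proofs are in Appendix C.

When $k_x=1$, deleting a random fraction $3n/2^n$ of the first-layer connections therefore makes both cross-blocks vanish, whereas with no deletions no output is systematic. At the other extreme, take $p=(\log n)^2/n$ and $h=n^2$. Then about $2(\log n)^2$ examples give exact compositional generalization to all $2^n$ patterns. The fully partitioned network fails with high probability for every $m<n$.

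## 8 Discussion

On these datasets a module need not be shielded from non-compositional information. It specializes when that information is missing on enough examples, and random wiring supplies such examples without knowledge of the task.

The results concern vanishing initialization. In Observation 5.1 a competitor is suppressed by a factor $\alpha^{1-s_\mu/s}$, where $s$ is the leader's speed, so nearly tied modules require very small weights. We have not classified ties between different input sets, or leaders that cannot fit their target. Observation 6.1 concerns only the compositional outputs. ReLU and saturating activations also remain open.

## Appendix A: Proof of Observation 5.1

Constants here may depend on the data, the architecture and $\theta_0$. By Lemma 3.3, it suffices to identify the limits.

### A.1 A single linear module

This is the classical argument for linear networks (Baldi and Hornik, 1989; Bah et al., 2022). Absorb the gain by rescaling, and let $Y$ contain only the module's targets. Let $\bar A$ be the projection of $A$ onto the row space of $X_I$.

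Both $A-\bar A=O(\alpha)$ and $D=B^TB-\bar A^T\bar A$ are conserved. The matrix $W=\bar AB^T$ is bounded because the loss decreases. The identity $(BB^T)^2=W^TW+BDB^T$ then bounds $B$, and hence $\bar A$, uniformly in $t$ and small $\alpha$. So the flow converges.

Consider a critical point with $F=X_IW$ and $E=Y-F\ne0$. The columns of $E$ lie in the column space of $X_I$, so $R=X_I^TE\ne0$. Criticality gives $A^TR=0$ and $EB=0$, whence $E^TF=0$ and $EF^T=0$. Thus $\operatorname{rank}F=\operatorname{rank}Y-\operatorname{rank}E$ is smaller than the width. Some unit vector $v$ therefore has $\bar Av=0$ or $Bv=0$.

Choose $a,b$ with $a^TRb\ne0$. In the two directions $\delta A=av^T$ and $\delta B=bv^T$, the Hessian has a zero diagonal entry and off-diagonal entry $-a^TRb$. It has a negative eigenvalue. For almost every $\theta_0$ the flow therefore reaches $E=0$, where $AB^T=X_I^+Y+O(\alpha)$.

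### A.2 Competing modules

Near the origin,
$$\dot\theta_\mu=M_\mu\theta_\mu+O(\|\theta\|^2\|\theta_\mu\|),$$
where $M_\mu$ acts on each unit by $(a,b)\mapsto g_\mu(bX_{I_\mu}^Ty,\ y^TX_{I_\mu}a)$. This operator is symmetric, with eigenvalues in $\{0,\pm s_\mu\}$.

Let $M=\bigoplus M_\mu$ and let $s$ be the leader's speed. Let $v$ be the projection of $\theta_0$ onto the eigenspace of $s$, which is nonzero almost everywhere. Fix a small $\eta>0$ and put $t_\alpha=s^{-1}\log(\eta/\alpha)$. Duhamel's formula and a continuity argument give
$$\|\theta(t)-\alpha e^{tM}\theta_0\|\le C(\alpha e^{st})^3\qquad(t\le t_\alpha).$$
In particular $\int_0^{t_\alpha}\|\theta\|^2dt\le C$. By Gronwall's inequality, each competitor has norm $O(\alpha^{1-s_\mu/s})$ at time $t_\alpha$.

Any limit point $\theta^0$ of $\theta_\alpha(t_\alpha)$ is therefore supported on the leader, has input weights in the row space of $X_I$, and equals $\eta v+O(\eta^3)$. For small $\eta$,
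$$L(\theta^0)=L(0)-\tfrac12s\eta^2\|v\|^2+O(\eta^4)<L(0).$$

Follow the flow from $\theta^0$. The competitors stay at zero. Write $e=y-f(X)$, and let $g$ and $b$ be the leader's gain and output weights. Since the loss stays below $L(\theta^0)$, we have $c\le\|f(X)\|\le C\|b\|\|\theta\|$. We claim that
$$\|\dot\theta\|\ge c\|b\|\|e\|.\tag{1}$$

For linear $\phi$, this follows from $\|\dot A\|_F=g\|b\|\|X_I^Te\|$, because $e$ lies in the column space of $X_I$.

For width one, note that the entries of $y$ lie in $\{0,\pm u\}$ for some $u>0$. As $\phi$ is an odd bijection, the vector
$$a^*=u^{-1}\phi^{-1}\!\big(u/(gb)\big)\,w$$
satisfies $gb\,\phi(X_Ia^*)=y$. Hence $e=gbD_1X_I(a^*-a)$ and $\dot a=gbX_I^TD_2e$, where $D_1,D_2$ are diagonal matrices whose entries are values of $\phi'$. It follows that
$$\langle\dot a,a^*-a\rangle=e^TD_2D_1^{-1}e\ge c\|e\|^2.$$
Also $\|a^*-a\|\le C\|e\|/|b|$, because both vectors lie in the row space. This proves (1).

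While $e\neq0$, inequality (1) gives
$$-\frac d{dt}\|e\|=\frac{\|\dot\theta\|^2}{\|e\|}\ge c\|b\|\|\dot\theta\|\ge c'\frac{\|\dot\theta\|}{\|\theta\|}.$$
So $\log\|\theta\|$ is bounded, and the flow converges to a critical point with $b\ne0$. By (1), $e=0$ there. The function is then $w^Tx$ in the linear case, and $a=a^*$ in the width-one case. Applying Lemma 4.1 along subsequences completes the proof. ∎

## Appendix B: Proof of Observation 6.1

Divide $X$ and $Y$ by $\sqrt N$. The stated time becomes $2\Lambda$, where $\Lambda=\log(1/\alpha)$. Put
$$\epsilon=r/\sqrt N,\qquad\delta=\epsilon^{1/3},\qquad\ell=\log(1/\epsilon).$$
Now $X=[\Omega\ \ \Gamma]$ with $\Omega^T\Omega=\mathrm{Id}$ and $\|\Gamma\|=O(\epsilon)$. Let $Y_0$ be the first $d$ columns of $\Omega$ and let $P=Y_0Y_0^T$. Then $YY^T=P+k'\epsilon^2\mathrm{Id}$. Write $F=f(X)$ and $E=Y-F$.

Matrix norms are operator norms unless marked otherwise. Derivatives of norms and singular values are taken almost everywhere. Constants depend only on $d,k_x,k_y,\kappa$, except that terms vanishing with $\alpha$ may depend on everything else. We choose $\epsilon$ small first, and then $\alpha$.

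Let $\gamma(t)=\max_\mu\|A_{\mu,\Gamma}\|$, where the subscript $\Gamma$ selects the identity rows. We work on the maximal initial part of $[0,2\Lambda]$ on which
$$\|\theta\|^2\le4d,\qquad\gamma\le\sqrt\epsilon.\tag{2}$$
We will improve both bounds, which shows that this part is the whole interval.

### B.1 Weights away from the targets are small

Fix a module and drop its index. Let $A_\Omega$ be $A$ with its identity rows set to zero, and put $W^*=\sum_{j\in T}e_je_j^T$. By condition 1,
$$\dot A=RB,\qquad\dot B=R^TA,\qquad R=X_I^TE=W^*-A_\Omega B^T+O(\epsilon).$$
The matrix $B^TB-A^TA$ is conserved, so (2) gives $K:=B^TB=A_\Omega^TA_\Omega+O(\epsilon)$. Therefore
$$\dot A_\Omega=W^*B-A_\Omega K+O(\epsilon),\qquad\dot B=W^{*T}A-BK+O(\epsilon).$$

Let $A_T,B_T$ be the rows indexed by $T$, and put $U=(A_T+B_T)/2$. Let $Z_0$ stack $(A_T-B_T)/2$ and the remaining rows of $A_\Omega$ and $B$. Then
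$$\dot Z_0=-DZ_0-Z_0K+O(\epsilon),$$
where $D$ is a coordinate projection. Since $Z_0^TZ_0\preceq A_\Omega^TA_\Omega+B^TB=2K+O(\epsilon)$, testing against the top singular vectors gives
$$\frac d{dt}\|Z_0\|\le-\tfrac12\|Z_0\|^3+O(\epsilon).$$
Thus $\|Z_0\|=O(\delta)$. If $Z$ stacks $Z_0$ and $A_\Gamma$, then $\|Z\|=O(\delta)$ as well.

### B.2 Each module has effective rank at most $|T|$

Put $G=\mathrm{Id}-UU^T$. By B.1, $R=(G\oplus0)+O(\delta)$. The dynamics therefore take the form
$$\dot U=M_{11}U+M_{12}Z,\qquad\dot Z=M_{21}U+M_{22}Z,$$
with
$$M_{11}=G+O(\delta),\qquad M_{22}=-(G\oplus0)+O(\delta),\qquad M_{12},M_{21}=O(\delta).$$
The first equation gives $\|U\|\le1+O(\delta)$. So the symmetric part of $M_{22}$ is at most $C\delta\,\mathrm{Id}$.

Define $V$ by $V(0)=0$ and
$$\dot V=M_{21}+M_{22}V-VM_{11}-VM_{12}V.$$
Then $\tilde Z=Z-VU$ satisfies $\dot{\tilde Z}=(M_{22}-VM_{12})\tilde Z$. While $\|V\|\le1$, it follows that
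$$\|\tilde Z(t)\|_F\le z(t):=\|Z(0)\|_F\,e^{C\delta t}=O(\sqrt\alpha).$$
Moreover,
$$VM_{11}=V-(Z-\tilde Z)U^T+O(\delta)=V+O(\delta).$$
Hence $\frac d{dt}\|V\|\le-\|V\|+O(\delta)$, and throughout the interval
$$Z=VU+\tilde Z,\qquad\|V\|=O(\delta),\qquad\|\tilde Z\|_F=O(\sqrt\alpha).\tag{3}$$
For a module with $T=\emptyset$ this holds with $Z=\tilde Z$. Summing over modules gives $\|\theta\|^2\le2d+O(\delta)$, which improves the first bound in (2).

### B.3 Every mode grows

By (3), each of the $|T|$ singular values of $U$ obeys
$$\dot\sigma=\sigma\big(1-\sigma^2+O(\delta)\big)+O(z(t)).$$

The linearization of the module at the origin is symmetric. It has $|T|$ eigenvalues $1+O(\epsilon)$, and all others are at most $C\epsilon$. The coordinate $U$ is injective on the corresponding top eigenspace. By condition 2, the initial columns project onto a spanning set of this eigenspace for almost every $\theta_0$. We can therefore fix $t_0$, independent of $\alpha$, such that $\sigma_{\min}(U(t_0))>z(t_0)/\delta$ for all small $\alpha$.

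As long as $\sigma_{\min}>z/\delta$,
$$\dot\sigma=\sigma\big(1-\sigma^2+O(\delta)\big).$$
This condition persists, because a singular value below $1/2$ grows at exponential rate at least $0.7$, while $z=o(1)$ grows at rate $C\delta$. So each singular value crosses $[\epsilon^2,1/2]$ at most once, in time $O(\ell)$. From time $3\Lambda/2$ on, all of them equal $1+O(\delta)$.

### B.4 The identity weights do not drift

Call a time *quiet* if no module has a singular value of $U$ in $[\epsilon^2,1/2]$. There are at most $d+1$ quiet intervals, and the remaining times have total length $O(\ell)$.

At a quiet time, rotate each hidden basis to the right singular vectors of $U$. This preserves $L$, $\|\nabla L\|$ and $\gamma$. Call a unit *large* if its singular value exceeds $1/2$, and let $s$ be the total number of large units. By (3), the other units have total squared norm $O(\epsilon^4)$. They contribute $O(\epsilon^4)$ to $F$ in nuclear norm.

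From now on, $A$ and $B$ collect the large units of all modules, and $A_\mu,B_\mu$ those of module $\mu$. Both $H=XA$ and $B$ have singular values in $[1/4,2]$. Let $Q$ be the projection onto the column space of $H$, and put $E'=Y-HB^T$. Define the excess loss
$$\mathcal E=2L-\|Y\|_F^2+s(1+k'\epsilon^2).$$
Using $YY^T=P+k'\epsilon^2\mathrm{Id}$ and Pythagoras' theorem,
$$\mathcal E=\|(\mathrm{Id}-P)Q\|_F^2+\|QE'\|_F^2+O(\epsilon^4).\tag{4}$$
The error term is absent if all other units vanish.

**Lower bound.** Let $a$ be supported on $I_\mu$, where $T_\mu\ne\emptyset$. Write $a_\circ$ for its compositional coordinates with index greater than $d$. Then $(\mathrm{Id}-P)Xa=\Omega u+\Gamma a_\Gamma$ for some $u$ with $u_\circ=a_\circ$. The second term vanishes on anonymous examples. Condition 3 gives $\sqrt\kappa\,\|u\|\le\|(\mathrm{Id}-P)Xa\|$, and hence
$$\|a_\circ\|+\|\Gamma a_\Gamma\|\le C\|(\mathrm{Id}-P)Xa\|.\tag{5}$$
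A unit's weights from different copies of one identity feature receive equal updates. So every unit has $\epsilon\|a_\Gamma\|\le\|\Gamma a_\Gamma\|+O(\alpha)$. Together with (4) and (5), this yields
$$\epsilon^2\gamma^2\le C\mathcal E+C'\epsilon^4.\tag{6}$$

**Upper bound.** The gradient in $B$ gives $\|QE'\|\le C\|\nabla L\|+O(\epsilon^4)$. Since $B^T=H^+(Y-E')$, the identity-output rows of $B$ have norm $O(\epsilon+\|QE'\|)$.

Let $\Omega_\circ$ consist of the compositional columns with index greater than $d$ that module $\mu$ reads. By condition 1, the negative gradient in $A_{\mu,\circ}$ is
$$\Omega_\circ^TEB_\mu=\Omega_\circ^TYB_\mu-A_{\mu,\circ}B_\mu^TB_\mu+O(\epsilon\gamma+\epsilon^4).$$
The first term on the right is $O(\epsilon^2+\epsilon\|QE'\|)$, because $\Omega_\circ^TY_0=0$. Thus $\|A_{\mu,\circ}\|\le C(\|\nabla L\|+\epsilon\gamma+\epsilon^2)$. We also have $\|(\mathrm{Id}-P)Q\|\le C(\|A_\circ\|+\epsilon\gamma)$. Substituting in (4),
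$$\mathcal E\le C\big(\|\nabla L\|^2+\epsilon^2\gamma^2+\epsilon^4\big).\tag{7}$$

**Induction over quiet intervals.** The function $\gamma$ is $O(\epsilon)$-Lipschitz, since the identity rows of $R$ are $O(\epsilon)$. Suppose that $\gamma=O(\epsilon\ell)$ at the start of a quiet interval. This remains true during its first $C\ell$ units of time. During that period, (7) gives
$$\dot{\mathcal E}=-2\|\nabla L\|^2\le-c\,\mathcal E+O(\epsilon^4\ell^2).$$
Initially $\mathcal E=O(1)$. So either the interval ends within this period, or $\mathcal E$ falls to $O(\epsilon^4\ell^2)$. In the second case $\mathcal E$ cannot increase, and (6) gives $\gamma=O(\epsilon\ell)$ for the rest of the interval, however long it lasts.

The times that are not quiet add only $O(\epsilon\ell)$ to $\gamma$. Induction over the at most $d+1$ quiet intervals gives $\gamma=O(\epsilon\ell)$ throughout. This improves the second bound in (2), so all our estimates hold on $[0,2\Lambda]$.

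### B.5 The limit is exactly systematic

Since $\int\|\nabla L\|^2dt$ is bounded, there are times in $[3\Lambda/2,2\Lambda]$ at which $\nabla L\to0$ as $\alpha\to0$. Any limit point of these states is critical. By (3) and B.3, it has $d$ large units and no others, and $F_1:=F-PY=O(\delta)$.

Let $A_0$ consist of the first $d$ rows of $A$. This matrix is block diagonal by module and has a bounded inverse. Define $\Xi$ and $\Delta$ by
$$H=(Y_0+\Xi)A_0,\qquad A_0B^T=Y_0^TY+\Delta.$$
Then
$$F_1=\Xi Y_0^TY+Y_0\Delta+\Xi\Delta.$$
Each column of $\Xi$ is a combination of the non-target inputs of one module. So (5) gives $\|\Xi\|\le C\|(\mathrm{Id}-P)\Xi\|$. Since $(\mathrm{Id}-P)F_1=(\mathrm{Id}-P)\Xi A_0B^T$, we obtain $\|\Xi\|\le C\|F_1\|$, and then $\|\Delta\|\le C\|F_1\|$.

Scaling the non-target input weights varies $F$ in the direction $\Xi A_0B^T$. Varying $B$ can produce the direction $(Y_0+\Xi)\Delta$. At a critical point, the residual $E=(\mathrm{Id}-P)Y-F_1$ is orthogonal to their sum, which is $F_1+\Xi\Delta$. Also, $(\mathrm{Id}-P)Y$ is orthogonal to $Y_0\Delta$, and it is orthogonal to $\Xi Y_0^TY$ because $(\mathrm{Id}-P)YY^TY_0=0$. Therefore
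$$\|F_1\|_F^2=\big\langle2(\mathrm{Id}-P)Y-F_1,\ \Xi\Delta\big\rangle\le C\delta\|F_1\|_F^2.$$
Thus $F_1=0$ and $\mathcal E=0$.

The loss is nonincreasing, so any limit point of the states at time $2\Lambda$ has $\mathcal E\le0$. It too has exactly $d$ nonzero units. By (4), $Q=P$ and $F=PY$. By (5), all non-target input weights vanish. Hence $A_0B^T=Y_0^TY$, whose compositional columns form the identity matrix. Its rows in $T_\mu$ come from module $\mu$ alone, which proves the first claim.

If $k'=0$, every such limit point has $L=0$. Lemma 4.1, applied along subsequences, proves the second claim. ∎

## Appendix C: Proofs of Observations 7.1 and 7.2

An $l\times l$ matrix of independent uniform signs is singular with probability $(1/2+o(1))^l$ (Tikhomirov, 2020). Up to $2n$ independent uniform examples are distinct with probability $1-o(1)$. So upper bounds on probabilities for independent examples also hold, up to a factor two, for distinct examples.

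For a given module, $|J|$ is binomial with mean $pn$, and $|\mathcal A|$ is binomial with mean $\lambda pn$. Given $J$ and $|\mathcal A|$, the set $\mathcal A$ is uniformly random. The compositional outputs have $dh=e^{o(pn)}$ modules in total. We may therefore ignore events of probability $e^{-cpn}$ for each module.

### C.1 Above the first threshold

Suppose that $\lambda\ge1+3\eta$ for a fixed $\eta>0$. By Chernoff bounds, every module has
$$pn/2\le|J|\le(1+\eta)pn\le|\mathcal A|.$$
By Tikhomirov's bound, $\mathcal V(I)=\mathbb R^J$. So every module that reads $j$ is admissible for output $j$. It remains to show that the leader reads $j$.

Since $(1-p)^h\le e^{-2n}$, each output $j$ has a module that reads $j$. Its speed is at least $m$. A module that does not read $j$ has
$$\|X_I^Ty\|^2\le\|\chi\|^2+k_xr^2m,\qquad\chi=\sum_{\omega\in S}\omega_j\omega_J.$$
Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). For a standard Gaussian vector $z\in\mathbb R^J$ and $0<t<1/2$, this gives
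$$\mathbb E\,e^{t\|\chi\|^2/m}=\mathbb E\,e^{\sqrt{2t/m}\,\langle z,\chi\rangle}\le\mathbb E\,e^{t\|z\|^2}=(1-2t)^{-|J|/2}.$$
Hence $\|\chi\|^2\le(1+2\eta)pnm$, except with probability $e^{-cpn}$. Since $m\ge(1+3\eta)pn\to\infty$, the module's squared speed is at most
$$\Big(\frac{1+2\eta}{1+3\eta}+o(1)\Big)m^2<m^2.$$
The fastest module therefore reads $j$. It is almost surely unique because the gains are continuous, and Observation 5.1(b) applies.

### C.2 Below the first threshold

Suppose that $\lambda\le1-3\eta$, where $0<\eta<1/3$. Every module for output $j$ then has
$$|\mathcal A|\le(1-2\eta)pn\le|J\setminus\{j\}|.$$
Extend $\mathcal A$ at random to $|J\setminus\{j\}|$ examples. Tikhomirov's bound shows that the vectors $\omega_{J\setminus\{j\}}$, $\omega\in\mathcal A$, are linearly independent. Consequently $e_j\notin\mathcal V(I)$.

Any left null vector of $X_I$ is supported on $\mathcal A$, so the same independence shows that $X_I$ has full row rank. A leader thus exists almost surely, can fit the target, and is not admissible. Observation 5.1(b) completes the proof of Observation 7.1. ∎

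The fully partitioned network has $J=\{1,\dots,n\}$ and $\mathcal A=S$. The same argument, with Observation 5.1(a), shows that it fails with high probability when $m<n$.

### C.3 The second threshold

For an identity output of $\psi$, a module that reads $u$ copies of the identity feature of $\psi$ has
$$\|X_I^Ty\|^2=r^2|J|+r^4u.$$
Call the module *complete* if $|J|=n$ and $u=k_x$. Since $\zeta\le n^{-2}$, for large $n$ every complete module is faster than every incomplete one. The probability that none is complete is at most $((n+k_x)/n^2)^h=o(1/N)$.

Otherwise the leader is the complete module with the largest gain. It can fit the target, and its selection is independent of its remaining connections. Its number of anonymous examples is thus binomial, with $N-1$ trials and mean $(1+o(1))\lambda n$. By the sign symmetries of the cube, we may treat $\psi$ as uniformly random. Put $\Phi(c)=c-1-\ln c$.

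Suppose that the mean is at least $cn$ for a fixed $c>c_*$. The leader is admissible if $\mathcal A$ spans $\mathbb R^n$. Apply Tikhomirov's bound to one block of $n$ examples when $n\le|\mathcal A|<2n$, and to two blocks when $|\mathcal A|\ge2n$. The failure probability is at most
$$\Pr(|\mathcal A|<n)+\Pr(|\mathcal A|<2n)\,2^{-n+o(n)}+4^{-n+o(n)}.$$
By the Chernoff bound, the first term is at most $e^{-n\Phi(c)}=o(1/N)$. The second is $o(1/N)$ because $c>2$. A union bound over the $k_yN$ identity outputs, together with Observation 7.1, proves the first assertion.

Suppose instead that the mean is at most $cn$ for a fixed $c\in(1,c_*)$. Monotonicity and Stirling's formula give
$$\Pr(|\mathcal A|<n)\ge e^{-n\Phi(c)-o(n)}.$$
Given any value $|\mathcal A|<n$, the set $\mathcal A\cup\{\psi\}$ is linearly independent with probability $1-o(1)$. In that case the leader is not admissible. Since $\Phi(c)<\ln2$, the failure probability of one output, multiplied by $N$, tends to infinity. The outputs are wired independently, so with probability tending to one some output fails. ∎
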